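# Finite-Depth Frequency Alignment for Common-Index Slice Selection in the T-Product Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common-index adaptive randomized pivoting (T-ARP) is known to match the matrix error bound when the sampling distributions of all $p$ Fourier frequencies agree during all $r$ pivot steps. We ask how many lateral slices are needed if they agree only during the first $k$ steps. For $k=1$ there is a sharp cutoff at $\ln p/\ln\frac{r}{r-1}$ slices, uniformly in $r\ge2$. Below it, no selection rule has a finite worst-case error factor. Above it, the factor tends to one. For $k\ge2$ the dependence on $p$ disappears: $O(r^{1+1/\lfloor k/2\rfloor})$ slices suffice, and $\Omega(r^{1+1/(17k)})$ slices can be necessary. Hence $O(r)$ slices suffice for every tube length if and only if $\Omega(\log r)$ steps are aligned. Both upper bounds come with polynomial-time algorithms.

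## 1. Introduction

The t-product [2] turns a third-order tensor with $p$ frontal slices into $p$ matrices, one for each Fourier frequency. The tensor SVD treats these matrices separately. Approximation by actual lateral slices cannot do so, because one index set has to serve every frequency.

For matrices, the adaptive randomized pivoting (ARP) of Cortinovis and Kressner [3] selects $r$ columns with an expected squared-error factor of at most $r+1$. Akdodshoev, Leplat and Ahmadi-Asl [1] introduced the common-index version T-ARP. Under a rank-growth assumption, they bound its factor by

$$\prod_{i=1}^r\Bigl(1+\frac{\eta_i}{r-i+1}\Bigr),$$

where $\eta_i\ge1$ measures the disagreement between the frequencies at step $i$. This requires control of all $r$ steps along every possible history. We study the following question.

> If only the first $k$ steps are perfectly aligned, how many common slices does the best selection rule need?

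The case $k=1$ means that all frequencies have the same leverage scores. Leverage-score sampling of slices was studied in [4], and for $k=1$ the matrix Chernoff inequality [5] with a union bound gives a sample size of order $r\log(rp)$. Without any alignment, two matrices can already require $2r$ common columns [6]. Selection of tubal columns by volume is considered in [7]. We know of no earlier treatment of $1<k<r$.

The paper contains three results.

- For $k=1$, put $m_*=\ln p/\ln\frac r{r-1}$. Then $\lceil m_*\rceil+144r+s$ slices give the factor $1+130r/s$. For large $p$, $m_*-4r\ln\ln p$ slices give no finite factor (Theorems 4.2 and 5.1).
- For $k\ge2$, a deterministic rule obtains the factor $10$ with $O(r^{1+1/\lfloor k/2\rfloor})$ slices, for every $p$. Another $s$ random slices reduce it to $1+10r/s$ (Theorem 4.3).
- For $k\ge2$, there are tensors for which every rule needs $\Omega(r^{1+1/(17k)})$ slices (Theorem 5.5).

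Section 2 fixes notation and tools. Section 3 describes alignment through principal minors. Section 4 presents the algorithms, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2. Preliminaries

For $\mathcal X\in\mathbb R^{n_1\times n\times p}$, let $X_1,\dots,X_p$ be the frontal slices of its unnormalized FFT along the third mode. On these slices, the t-product $*$ is matrix multiplication and tensor transposition is conjugate transposition. Moreover, $\|\mathcal X\|_F^2=p^{-1}\sum_\ell\|X_\ell\|_F^2$. A list of matrices comes from a real tensor exactly when $X_1$ is real and $X_{p+2-\ell}=\overline{X_\ell}$ for $\ell\ge2$.

A *basis* is a tensor $\mathcal V\in\mathbb R^{n\times r\times p}$ with $\mathcal V^\top*\mathcal V=\mathcal I_r$. We assume $r\ge2$ and write

$$P_\ell=V_\ell V_\ell^H,\qquad R_\ell=(I-P_\ell)X_\ell^H,\qquad E=\sum_{\ell=1}^p\|R_\ell\|_F^2 .$$

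An index set $J$, with $\mathcal C=\mathcal X(:,J,:)$, has *factor* $\Gamma$ if

$$\|\mathcal X-\mathcal C*\mathcal C^\dagger*\mathcal X\|_F^2\le\Gamma\,\|\mathcal X-\mathcal X*\mathcal V*\mathcal V^\top\|_F^2 .$$

The right-hand side equals $\Gamma E/p$.

**Definition 2.1 (Reconstruction).** A reconstruction on $J$ consists of matrices $B_\ell\in\mathbb C^{r\times n}$ that vanish outside the columns $J$ and satisfy $B_\ell V_\ell=I$. It has factor $\Gamma$ if $E+\sum_\ell\|B_\ell R_\ell\|_F^2\le\Gamma E$.

In that case $J$ also has factor $\Gamma$. Indeed, $X_\ell B_\ell^HV_\ell^H$ uses only the columns $J$ of $X_\ell$. Since $V_\ell^HR_\ell=0$, its squared error is

$$\|R_\ell-V_\ell B_\ell R_\ell\|_F^2=\|R_\ell\|_F^2+\|B_\ell R_\ell\|_F^2. \tag{1}$$

The orthogonal projection does at least as well at each frequency.

We build reconstructions by weighted least squares. Let $D\succeq0$ be diagonal with $W^HDW\succeq\lambda I$, $\lambda>0$, and let $C=(W^HDW)^{-1}W^HD$. The matrix $(W^HDW)^{-1}W^HD^{1/2}$ has squared spectral norm at most $1/\lambda$. Therefore, for every matrix $Z$,

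$$CW=I,\qquad \|CZ\|_F^2\le\lambda^{-1}\sum_jD_{jj}\|Z(j,:)\|_2^2. \tag{2}$$

The weights come from the following theorem. Its use for column selection is due to Boutsidis, Drineas and Magdon-Ismail [9].

**Theorem 2.2 (Batson, Spielman and Srivastava [8]).** Given $A\in\mathbb R^{n\times d}$ and $\theta>1$, one can compute in deterministic polynomial time a diagonal $D\succeq0$ with at most $\lceil\theta d\rceil$ nonzero entries such that

$$(1-\theta^{-1/2})^2A^\top A\preceq A^\top DA\preceq(1+\theta^{-1/2})^2A^\top A .$$

Both lower bounds use the next observation.

**Lemma 2.3 (Rank obstruction).** Let $n>r$. Suppose that for every $J$ with $|J|\le m$, some $V_\ell(J,:)$ has rank less than $r$. Then for each finite $\Gamma$ there is a real tensor with leading right singular basis $\mathcal V$ for which no such $J$ has factor $\Gamma$.

*Proof.* Take $X_\ell=P_\ell+\varepsilon(I-P_\ell)$ with $0<\varepsilon<1$, so that $E/p=\varepsilon^2(n-r)$. Given $J$, choose $\ell$ and a unit vector $x=V_\ell y$ that vanishes on $J$. Since $x^HX_\ell=x^H$, the vector $x$ is orthogonal to the selected columns, and the squared error at frequency $\ell$ is at least $1$. Let $\varepsilon\to0$. ∎

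## 3. Adaptive randomized pivoting and alignment depth

At each step, matrix ARP projects the rows of an orthonormal basis away from the rows already selected. It then draws an index with probability proportional to the squared residual row norm. T-ARP adds these squared norms over all frequencies before drawing.

**Definition 3.1 (Alignment depth).** Let $1\le k\le r$. A basis is *aligned to depth $k$* if, at each of the first $k$ steps and after every history of positive probability, the matrix ARP distributions of $V_1,\dots,V_p$ coincide.

In the notation of [1], this means $\eta_1=\dots=\eta_k=1$, with rank growth through step $k$. Nothing is assumed about later steps. We write $P[S]$ for the principal submatrix indexed by $S$.

**Lemma 3.2 (Minors and moments).** A basis is aligned to depth $k$ if and only if $\det P_\ell[S]$ is independent of $\ell$ whenever $|S|\le k$. In that case $\operatorname{tr}f(V_\ell^HDV_\ell)$ is independent of $\ell$ for every diagonal $D$ and every polynomial $f$ of degree at most $k$.

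*Proof.* After a history $S$, the squared residual norm of row $j\notin S$ is the Schur complement $\det P_\ell[S\cup\{j\}]/\det P_\ell[S]$. These numbers sum to $r-|S|$. As in the usual sampler for determinantal processes [12], a given ordering of $S$ therefore has probability $\det P_\ell[S]\,(r-|S|)!/r!$. This proves the equivalence.

Next,

$$\det(I+tV_\ell^HDV_\ell)=\sum_St^{|S|}\det P_\ell[S]\prod_{j\in S}D_{jj}.$$

So the first $k$ elementary symmetric functions of the eigenvalues are independent of $\ell$. By Newton's identities, the first $k$ power sums are as well. ∎

Let $K_k(r,m,p)\in[0,\infty]$ be the smallest factor that can be guaranteed with at most $m$ slices, over all $n_1,n$, all $\mathcal X$, and all bases aligned to depth $k$. A matrix placed in the first frontal slice is aligned to every depth. The matrix lower bound of [11] thus gives

$$K_k(r,m,p)\ge1+r/m\qquad(m\ge r). \tag{3}$$

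## 4. Slice selection under finite-depth alignment

In this section the leverage scores $\tau_j=P_\ell(j,j)$ do not depend on $\ell$. A *leverage sample* is an index drawn with probabilities $\tau_j/r$. Both algorithms end with the following variant of adaptive sampling [10].

**Lemma 4.1 (Refinement).** Adding $s\ge1$ independent leverage samples to a reconstruction with factor $\Gamma$ gives one with expected factor $1+\Gamma r/s$.

*Proof.* Let $D=\frac rs\sum_{i=1}^s\tau_{j_i}^{-1}e_{j_i}e_{j_i}^\top$. Fix a frequency and omit its index. Put $B'=B+V^HD(I-VB)$ and $Z=R-VBR$. Then $B'V=I$ and

$$B'R=V^HDZ-V^HZ .$$

The matrix $V^HDZ$ is an average of $s$ independent terms. Each has mean $V^HZ$ and expected squared norm at most $r\|Z\|_F^2$. Hence $\mathbb E\|B'R\|_F^2\le\frac rs\|Z\|_F^2$. Sum over the frequencies and use (1). ∎

### 4.1. Depth one

We run the randomized Kaczmarz iteration [13, 14] with the same indices at all frequencies. We stop when only $O(r)$ directions remain unresolved in total, and we repair those separately. The same sample-and-repair pattern is classical for hypergraph transversals [15].

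**Algorithm 1 (Shared sampling with frequency-wise repair).**

*Input:* $\mathcal X$, a basis aligned to depth one, and an integer $s\ge1$. *Output:* an index set $J$.

1. Start from $B_\ell=0$ and draw $\lceil m_*\rceil$ leverage samples. For each sample $j$ and each $\ell$, set $a=\tau_j^{-1/2}V_\ell^He_j$ and update
$$B_\ell\leftarrow(I-aa^H)B_\ell+\tau_j^{-1/2}ae_j^\top .$$
2. Discard the samples and restart unless $\sum_\ell\|I-B_\ell V_\ell\|_F^2\le3r$ and $\sum_\ell\|B_\ell R_\ell\|_F^2\le3E$.
3. Let $Q_\ell$ contain the right singular vectors of $B_\ell V_\ell$ with singular values below $1/2$. Set these singular values to zero and let $T_\ell$ be the pseudoinverse of the result. Put $W_\ell=V_\ell Q_\ell$ and $Z_\ell=R_\ell-V_\ell T_\ell B_\ell R_\ell$.
4. Whenever $Q_\ell$ is nonempty, apply Theorem 2.2 with $\theta=4$ to $[\operatorname{Re}W_\ell,\ \operatorname{Im}W_\ell,\ c]$, where $c_j=\|Z_\ell(j,:)\|_2$.
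5. Return the samples of Step 1, the indices with nonzero weight in Step 4, and $s$ new leverage samples.

**Theorem 4.2 (Error bound at depth one).** Algorithm 1 runs Step 1 at most three times in expectation. It returns at most $\lceil m_*\rceil+144r+s$ indices, with expected factor $1+130r/s$.

*Proof.* Fix a frequency. In Step 1 we have $\mathbb E\,aa^H=I/r$, and one update $B\mapsto B'$ satisfies

$$I-B'V=(I-aa^H)(I-BV),$$

$$\|B'R\|_F^2=\|(I-aa^H)BR\|_F^2+\tau_j^{-1}\|R(j,:)\|_2^2 .$$

Multiplication by $I-aa^H$ scales a squared Frobenius norm by $1-1/r$ in expectation. The last term has mean at most $\|R\|_F^2/r$. At the end of Step 1, therefore,

$$\mathbb E\|I-BV\|_F^2=r(1-1/r)^{\lceil m_*\rceil}\le r/p,\qquad \mathbb E\|BR\|_F^2\le\|R\|_F^2 .$$

By Markov's inequality, each test in Step 2 fails with probability at most $1/3$.

Now fix an accepted sample, and let $d_\ell$ be the number of columns of $Q_\ell$. Each such column $y$ satisfies $\|(I-B_\ell V_\ell)y\|_2>1/2$. Thus $\sum_\ell d_\ell\le12r$. Step 4 selects at most $4(2d_\ell+1)\le12d_\ell$ indices when $d_\ell\ge1$, and so at most $144r$ in total.

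The weights at frequency $\ell$ satisfy $W_\ell^HDW_\ell\succeq I/4$ and $c^\top Dc\le\frac94\|Z_\ell\|_F^2$. By (2), they give a matrix $C_\ell$ with $C_\ell W_\ell=I$ and $\|C_\ell Z_\ell\|_F^2\le9\|Z_\ell\|_F^2$. Define

$$\widetilde B_\ell=T_\ell B_\ell+Q_\ell C_\ell(I-V_\ell T_\ell B_\ell),$$

omitting the second term if $d_\ell=0$. Since $T_\ell B_\ell V_\ell=I-Q_\ell Q_\ell^H$, we have $\widetilde B_\ell V_\ell=I$.

The two terms have orthogonal ranges, and $\|T_\ell\|_2\le2$. Hence $\sum_\ell\|T_\ell B_\ell R_\ell\|_F^2\le12E$, $\sum_\ell\|Z_\ell\|_F^2\le13E$, and

$$\sum_\ell\|\widetilde B_\ell R_\ell\|_F^2\le12E+9\cdot13E=129E .$$

This reconstruction has factor $130$. Lemma 4.1 completes the proof. ∎

### 4.2. Depth two and higher

At greater depth it is enough to sparsify a single frequency. Lemma 3.2 then transfers spectral information to all the others. The polynomial argument is related to the spectral proof of the Moore bound for regular graphs. Put

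$$h=\lfloor k/2\rfloor,\qquad\theta_0=(4r)^{1/h}.$$

**Algorithm 2 (Selection from the first frequency).**

*Input:* $\mathcal X$, a basis aligned to depth $k\ge2$, and $\theta>\theta_0$. *Output:* an index set $J$.

1. Compute $c_j=\bigl(\sum_\ell\|R_\ell(j,:)\|_2^2\bigr)^{1/2}$.
2. Apply Theorem 2.2 to the real matrix $[V_1,\ c]$, obtaining $D$.
3. Return $J=\{j:D_{jj}>0\}$.

**Theorem 4.3 (Error bound independent of the tube length).** Algorithm 2 returns at most $\lceil\theta(r+1)\rceil$ indices, with factor

$$1+\left(\frac{\sqrt\theta+1}{\sqrt\theta-\sqrt{\theta_0}}\right)^2 .$$

For $\theta=4\theta_0$ this is at most $10$, and $s$ further leverage samples give the expected factor $1+10r/s$.

*Proof.* Let $u=\theta^{-1/2}$ and $G_\ell=V_\ell^HDV_\ell$. Let $\mathsf T_h$ be the Chebyshev polynomial of degree $h$, and set

$$\phi(x)=\mathsf T_h\!\left(\frac{1+u^2-x}{2u}\right).$$

The spectrum of $G_1$ lies in $[(1-u)^2,(1+u)^2]$, where $|\phi|\le1$. Since $\phi^2$ has degree at most $k$, Lemma 3.2 gives

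$$\operatorname{tr}\phi(G_\ell)^2=\operatorname{tr}\phi(G_1)^2\le r\qquad\text{for every }\ell .$$

Suppose $G_\ell$ has an eigenvalue $x<(1-u)^2$. Write $(1+u^2-x)/(2u)=(w+w^{-1})/2$ with $w>1$. Then $w^h/2\le\phi(x)\le\sqrt r$, so $w\le\sqrt{\theta_0}$. Consequently,

$$x=(1-uw)(1-u/w)\ge(1-u\sqrt{\theta_0})^2 .$$

Eigenvalues of size at least $(1-u)^2$ satisfy the same bound. Apply (2) with $B_\ell=G_\ell^{-1}V_\ell^HD$ to obtain

$$\sum_\ell\|B_\ell R_\ell\|_F^2\le\frac{c^\top Dc}{(1-u\sqrt{\theta_0})^2}\le\frac{(1+u)^2}{(1-u\sqrt{\theta_0})^2}\,E .$$

This is the stated factor. The remaining claims follow from $\theta_0\ge1$ and Lemma 4.1. ∎

## 5. Lower bounds

### 5.1. Depth one

The first construction uses random covering instances, in the spirit of [15].

**Theorem 5.1 (Lower bound at depth one).** There is an absolute constant $p_0$ such that, for all $p\ge p_0$ and $r\ge2$,

$$K_1(r,m,p)=\infty\qquad\text{whenever }m\le m_*-4r\ln\ln p .$$

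*Proof.* Put $\lambda=\ln p-3\ln\ln p$ and $a_0=\lceil\ln p\rceil$. First consider a rank $a$ with $2\le a<2a_0$, and set

$$\mu=\Bigl\lfloor\lambda\big/\ln\tfrac a{a-1}\Bigr\rfloor,\qquad b=\mu^2,\qquad n=ab .$$

At each of the $\lfloor p/2\rfloor+1$ nonredundant frequencies, partition $\{1,\dots,n\}$ uniformly and independently into $a$ parts of size $b$. Take the normalized indicators of the parts as the columns of $V_\ell$, and copy this matrix to the conjugate frequency. All leverage scores equal $1/b$. The matrix $V_\ell(J,:)$ has rank $a$ exactly when $J$ meets every part.

A fixed set of size $\mu$ misses the first part of a partition with probability

$$\prod_{i=0}^{\mu-1}\frac{n-b-i}{n-i}\ge\Bigl(1-\frac1a\Bigr)^\mu\Bigl(1-\frac{\mu^2}{2b}\Bigr)\ge\frac{(\ln p)^3}{2p}.$$

The expected number of such sets that have full rank at all frequencies is thus at most $n^\mu\exp(-(\ln p)^3/4)$. This is less than one for large $p$, because $\mu\ln n=O((\ln p)^2\ln\ln p)$. So for some choice of partitions, full rank at all frequencies requires more than $\lambda/\ln\frac a{a-1}$ indices.

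We now use $a-1\le1/\ln\frac a{a-1}\le a$. If $r<2a_0$, take $a=r$. More than $m_*-3r\ln\ln p$ indices are then required.

Otherwise, write $r$ as a sum of at most $r/a_0$ integers $a_i\in[a_0,2a_0)$, and take the direct sum of the corresponding bases. The required number of indices exceeds

$$\sum_i(a_i-1)\lambda\ge r\lambda-r\ge m_*-4r\ln\ln p .$$

In both cases Lemma 2.3 applies. ∎

### 5.2. Depth two and higher

We build the basis from a three-layer network of isometries, with a complex weight of modulus one on every edge. Small principal minors detect these weights only around short cycles, a fact familiar from the learning of determinantal processes [16]. For each small index set, we choose weights that steer a nonzero vector away from all selected rows.

The first two lemmas perform this steering in the last layer and in the middle layer.

**Lemma 5.2 (Cancelling selected outputs).** Let $H$ be the Sylvester–Hadamard matrix of order $d$. Let $T$ be a set of at most $t$ rows, where $t\ge1$, and let $\rho\in[1,\kappa]^d$. If $d\ge8\kappa^2t^3$, there is $z\in\mathbb C^d$ with $|z_j|=\rho_j$ for all $j$ and $H(T,:)z=0$.

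*Proof.* Assume $T\ne\emptyset$, and write $H_{ux}=(-1)^{u\cdot x}$ with binary vectors $u,x$. Since $d>t^2$, we can choose $a\notin T+T$. Split $H(T,:)$ into blocks $H_0,H_1$ according to the value of $a\cdot x$. The choice of $a$ gives $H_iH_i^\top=\frac d2I$.

Let $A_i$ be $H_i$ with its columns multiplied by the corresponding entries of $\rho$. Dividing the rows of $\frac2dH_i^\top$ by those entries gives a right inverse $Y_i$ of $A_i$ with $\|Y_i\|_{\infty\to\infty}\le2t/d$.

A vertex of the polytope $\{x\in[-1,1]^{d/2}:A_ix=0\}$ has at most $t$ coordinates different from $\pm1$. Rounding them to the nearest sign, as in [17], gives a sign vector $\sigma_i$ with $\|A_i\sigma_i\|_\infty\le\kappa t$.

Put $\varepsilon=1/(2\kappa t)$. For $\|x\|_\infty\le\varepsilon$, define $s_i(x)=\sigma_i\sqrt{1-x^2}$ entrywise. Then $\|A_is_i(x)\|_\infty\le\kappa t+\kappa d\varepsilon^2/2$. The continuous map

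$$(x_0,x_1)\longmapsto\bigl(-Y_0A_1s_1(x_1),\,-Y_1A_0s_0(x_0)\bigr)$$

sends $[-\varepsilon,\varepsilon]^d$ into itself, because $2\kappa t^2/d+\kappa t\varepsilon^2\le\varepsilon$. By Brouwer's theorem it has a fixed point, and there

$$A_0\bigl(s_0(x_0)+\mathrm ix_0\bigr)+A_1\bigl(x_1+\mathrm is_1(x_1)\bigr)=0 .$$

All entries of the two vectors in parentheses have modulus one. Multiplying them by $\rho$ gives $z$. ∎

**Lemma 5.3 (A fixed mixing matrix).** There is a real orthogonal matrix $U$, of some order $q$, with the following property. For all sets $I,O\subseteq\{1,\dots,q\}$ of size at most $9$, there is $z\in\mathbb C^q$ such that

$$z_j=0\ \ (j\in I),\qquad |z_j|=1\ \ (j\notin I),\qquad (Uz)_o=0\iff o\in O .$$

*Proof.* We first show that for each $s\ge10$ there are $s$ numbers of modulus one whose sum vanishes while no nonempty proper subsum does. Write $s=2a+b$, where $b=1$ if $s$ is odd, $b=2$ if $4\mid s$, and $b=4$ otherwise. Then $\gcd(a,b)=1$ and $b<2a$. Choose $w$ with $|w|=1$ and $\operatorname{Re}w=b/(2a)$. Take $a$ copies each of $w$ and $\bar w$, and $b$ copies of $-1$. A vanishing subsum contains equally many copies of $w$ and $\bar w$, say $a'$, together with $a'b/a$ copies of $-1$. This forces $a'\in\{0,a\}$, so the subsum is empty or complete.

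We use a standard consequence of Weil's bound; see [18]. For the quadratic character $\chi$ modulo a prime $q-1$ and $j\le10$ distinct residues $a_i$, each sign pattern of $(\chi(x-a_i))_{i\le j}$ occurs for $2^{-j}q+O(\sqrt q)$ residues $x$.

Let $\sqrt q\,U$ be the Paley–Hadamard matrix for a large fixed prime $q-1\equiv3\pmod4$. One of its rows is constant. Each other row equals some $(\chi(x-a))_x$ outside two columns. Thus any ten rows display every sign pattern, up to a global sign, in at least $19$ columns.

If $O=\emptyset$, generic phases work. Otherwise, change column signs so that one row of $O$ is constant; these signs can be absorbed into $z$. Group the columns outside $I$ by their pattern on $O$. Every group has at least ten columns, and every row outside $O$ takes both signs on it.

Assign to each group the numbers from the first paragraph. Each group then contributes zero to the rows in $O$, and a nonzero amount to every other row. Finally, multiply one group by a common phase. All but finitely many phases leave every row outside $O$ nonzero. ∎

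Fix $U$ and one vector $z$ for each pair $(I,O)$. Let $\kappa$ be the ratio of the largest to the smallest nonzero modulus among the entries of all these vectors $Uz$. Both $q$ and $\kappa$ are absolute constants.

We next describe the network. Take $Nd$ objects, called *mixers*, and $2q$ partitions of them into $N$ groups of size $d$. The groups of the first $q$ partitions are called *sources*, and the other groups are called *sinks*. Sources and sinks together are called *nodes*. Join each mixer to the $2q$ nodes that contain it.

**Lemma 5.4 (An expanding network).** Let $g$ exceed a suitable absolute constant, let $d=g^7$, and let $N\ge g^{17k}$. The partitions can be chosen so that:

1. every set of $j$ mixers with $1\le j\le N/g$ has more than $(2q-9)j$ neighbors;
2. at most $g^{16k}$ mixers lie on cycles of length at most $4k$.

*Proof.* Choose the partitions uniformly and independently. Expose the $2qj$ edges of a fixed set of $j$ mixers one at a time. Each reaches a previously seen node with conditional probability at most $j/N$. A violation of the first property requires $9j$ such events. Its probability is at most

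$$\sum_{1\le j\le N/g}\Bigl(\frac{eNd}j\Bigr)^j4^{qj}\Bigl(\frac jN\Bigr)^{9j}\le\sum_{j\ge1}\Bigl(\frac{e4^q}g\Bigr)^j<\frac12 .$$

A cycle of length $2i$ with a marked first mixer is specified by $i$ mixers and $i$ partitions. Consecutive mixers must share a group of the specified partition. The pairs assigned to one partition are disjoint, and each shares a group with conditional probability at most $(d-1)/(Nd-2i)\le2/N$. For $g\ge8q$, the expected number of mixers on short cycles is therefore at most

$$\sum_{i=2}^{2k}(Nd)^i(2q)^i(2/N)^i\le2(4qd)^{2k}\le\tfrac12g^{16k}.$$

By Markov's inequality, the second property fails with probability at most $1/2$. ∎

**Theorem 5.5 (Lower bound at depth $k$).** There is an absolute constant $c>0$ such that, for all $2\le k\le r$ and all $p$ sufficiently large in terms of $r$,

$$K_k(r,m,p)=\infty\qquad\text{whenever }m\le c\,r^{1+1/(17k)} .$$

*Proof.* Let $g_0\ge\max(8q,8\kappa^2)$ be large enough for Lemma 5.4. Take a power of two $g\ge g_0$, put $d=g^7$, and let $N\ge g^{17k}$. Fix a network as in that lemma. We first treat $r=qN$ and $m\le gN/2$.

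*The bases.* Given edge weights $\omega$ of modulus one, define a linear map $V(\omega):\mathbb C^{qN}\to\mathbb C^{qNd}$ in three stages.

1. Source $v$ sends $y_v/\sqrt d$ along each of its $d$ edges.
2. Each mixer applies $U$ to its $q$ inputs and sends the results to its $q$ sinks.
3. Each sink applies $H/\sqrt d$ to its $d$ inputs, producing $d$ coordinates of $V(\omega)y$.

A value is multiplied by $\omega_e$ when it crosses the edge $e$. Every stage is an isometry, so $V(\omega)$ has orthonormal columns. Also $\overline{V(\omega)}=V(\bar\omega)$.

*Alignment.* Call $\omega$ *admissible* if it equals $1$ on every edge that lies on a cycle of length at most $4k$. Define the phase of a walk as the product of $\omega_e$ over its forward steps and $\bar\omega_e$ over its backward steps.

An entry of $P(\omega)=V(\omega)V(\omega)^H$ is a combination of phases of four-step walks between two sinks, with coefficients independent of $\omega$. A cyclic product $P_{j_1j_2}P_{j_2j_3}\cdots P_{j_ij_1}$ with $i\le k$ is therefore such a combination of phases of closed walks of length at most $4k$.

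Each of these walks decomposes into backtracks and cycles of length at most $4k$. Its phase is $1$ when $\omega$ is admissible. By the permutation expansion of the determinant, all admissible weights give the same principal minors of order at most $k$.

*Marking nodes.* Fix $J$ with $|J|\le gN/2$. Mark every sink that produces more than $g^2$ coordinates in $J$. Also mark all neighbors of mixers on cycles of length at most $4k$. Since $17k\ge16k+2$, the number $b$ of marked nodes satisfies

$$b\le\frac N{2g}+2qg^{16k}\le\frac Ng .$$

Initially all mixers are active. While some active mixer has at least ten marked neighbors, deactivate it and mark all its neighbors. After $j$ steps, at most $b+(2q-10)j$ nodes are marked.

If $b=0$, no step occurs. If $b\ge1$ and the process made $b$ steps, the $b$ deactivated mixers would have at most $(2q-9)b$ neighbors, contrary to Lemma 5.4. So the process stops with at most $2qb<qN$ marked nodes. In particular, some source is unmarked. Every mixer on a short cycle is now inactive.

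*A null vector.* Set $y_v=\sqrt d$ at unmarked sources and $y_v=0$ at marked ones. Put $\omega=1$ on all edges of inactive mixers. This makes $\omega$ admissible, however the other weights are chosen. Inactive mixers receive and send only zeros.

An active mixer has at most nine marked neighbors. By Lemma 5.3, its incoming weights can be chosen so that it sends zero exactly to its marked sinks. Every marked sink then receives only zeros.

An unmarked sink is adjacent only to active mixers. It receives $d$ nonzero values whose moduli lie within a factor $\kappa$ of each other. At most $g^2$ of its coordinates belong to $J$, and $d\ge8\kappa^2(g^2)^3$. By Lemma 5.2, after rescaling, its incoming weights can be chosen to make those coordinates vanish.

These choices concern disjoint sets of edges. We obtain admissible weights $\omega_J$ and a vector $y\ne0$ such that $V(\omega_J)y$ vanishes on $J$.

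*The tensor.* For large $p$, assign to each $J$ its own pair of conjugate frequencies, carrying $V(\omega_J)$ and $V(\bar\omega_J)$. Use the real matrix $V(\mathbf 1)$ at all other frequencies. The resulting real basis is aligned to depth $k$ by Lemma 3.2, and Lemma 2.3 applies.

*General $r$.* If $r\ge q$, let $N=\lfloor r/q\rfloor$, and let $g$ be the largest power of two with $g^{17k}\le N$. If $g\ge g_0$, append an identity block of order $r-qN$ to the construction. Then

$$gN/2\ge\tfrac14N^{1+1/(17k)}\ge(4q)^{-2}\,r^{1+1/(17k)} .$$

In the remaining cases $r^{1/(17k)}$ is bounded by an absolute constant. For small enough $c$ we then have $m<r$, and Lemma 2.3 applies to any aligned basis with $n>r$. ∎

### 5.3. Consequences

**Corollary 5.6 (Cutoff at depth one).** Fix $0<\varepsilon<1$. For all $p\ge p_0(\varepsilon)$ and all $r\ge2$,

$$K_1(r,m,p)=\infty\qquad\text{if }m\le(1-\varepsilon)m_*,$$

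$$1+\frac rm\le K_1(r,m,p)\le1+\frac{520\,r}{\varepsilon m}\qquad\text{if }m\ge(1+\varepsilon)m_* .$$

*Proof.* We have $m_*\ge\frac12r\ln p$, so Theorem 5.1 gives the first statement for large $p$. In the second, $s=m-\lceil m_*\rceil-144r\ge\varepsilon m/4$ for large $p$. Apply Theorem 4.2 and (3). ∎

**Corollary 5.7 (Logarithmic depth is necessary and sufficient).** Let $M_k(r)$ be the least $m$ with $\sup_pK_k(r,m,p)<\infty$. Then $M_1(r)=\infty$, and for $2\le k\le r$,

$$\max\bigl\{r,\ c\,r^{1+1/(17k)}\bigr\}\le M_k(r)\le(r+1)(4r)^{1/\lfloor k/2\rfloor}+1 .$$

In particular, $M_k(r)=O(r)$ if and only if $k=\Omega(\log r)$. If $k/\log r\to\infty$, then $M_k(r)=(1+o(1))r$.

*Proof.* Combine Lemma 2.3 and Theorems 5.1 and 5.5 with Theorem 4.3, taking $\theta$ slightly larger than $\theta_0$. ∎

**Remark 5.8 (The exact exponent at depth two for complex tensors).** Theorem 4.3 holds for complex tensors with $2r+1$ in place of $r+1$, by sparsifying $[\operatorname{Re}V_1,\ \operatorname{Im}V_1,\ c]$. In that setting, its order $r^2$ at depth two is optimal.

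Let $r-1$ be a power of $4$, so that $3$ divides $n=r^2-r+1$. Take a Singer difference set $A\subset\mathbb Z_n$ of size $r$. Every nonzero residue is a difference of two elements of $A$ in exactly one way. The matrix $V(x,a)=n^{-1/2}e^{2\pi\mathrm ixa/n}$, with $x\in\mathbb Z_n$ and $a\in A$, has a projector with constant diagonal and constant off-diagonal modulus [19]. Its row permutations are therefore aligned to depth two.

Two columns whose labels differ by $n/3$ agree on the $n/3$ rows with $3\mid x$. Hence every set of at most $(r^2-r+1)/3$ indices is rank deficient for some permutation. Other values of $r$ follow by appending an identity block.

## 6. Conclusion and future work

The depth of frequency alignment controls the cost of sharing indices. With one aligned step, the number of slices grows logarithmically with the tube length, and its leading constant is known exactly. A second aligned step removes the dependence on the tube length. A logarithmic number of aligned steps is necessary and sufficient for $O(r)$ slices.

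Some gaps remain. At depth $k$, the excess exponent lies between $1/(17k)$ and $1/\lfloor k/2\rfloor$, and we have identified it only for complex tensors at depth two. At depth one, we do not know whether the $r\ln\ln p$ term in the lower bound can be removed. The examples of Theorem 5.5 have very long tubes, and the joint dependence on $k$ and $p$ is open. Finally, our results assume exact alignment of the first $k$ steps. It would be useful to know how close to one $\eta_1,\dots,\eta_k$ must be for Theorem 4.3 to persist.
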